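# Minimal Divergence for Border Rank-r Tensor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

If sums of $r$ elementary tensors approach a tensor $\mathbf w$ of rank greater than $r$, some of the summands become unbounded. For $r=2$, Hackbusch has shown that the accuracy $\varepsilon$ requires summands of size $\gtrsim\varepsilon^{-1/2}$. We treat general $r$, over the real and the complex field. The first part reduces tensors of arbitrary order to model spaces whose nontrivial dimensions add up to $O(r)$. The second part proves that the divergence strength is always $\gtrsim\varepsilon^{-\kappa}$ with $\kappa=2^{-73r^2}$. The implied constant depends on $\mathbf w$, but the exponent depends neither on the order nor on the dimensions. The third part shows that, for large $r$, only the number 73 can be improved: there are tensors of order three with $\underline{\operatorname{rank}}(\mathbf w)=r<\operatorname{rank}(\mathbf w)$ for which the exponent $2^{-c_0r^2}$ suffices, where $c_0>0$ is absolute. Hence the minimal divergence exponent is $2^{-\Theta(r^2)}$.

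Mathematics Subject Classification: 14N07, 14P10, 15A69

Keywords: tensor approximation, border rank, diverging components, Łojasiewicz inequality

## 1 Introduction

When a tensor is computed as a short sum of elementary tensors, large summands cause a loss of accuracy by cancellation. For some tensors this loss cannot be avoided. We ask how small it can be.

Let

$$\mathbf V=\bigotimes_{j=1}^d V_j \tag{1.1}$$

be a finite-dimensional tensor space over $\mathbb K\in\{\mathbb R,\mathbb C\}$, and let $\mathcal R_r$ be the set of tensors of rank at most $r$. The border rank $\underline{\operatorname{rank}}(\mathbf w)$ is the least $r$ with $\mathbf w\in\overline{\mathcal R_r}$. For $d\ge3$ the set $\mathcal R_r$ is in general not closed, and the approximation of any $\mathbf w\in\overline{\mathcal R_r}\setminus\mathcal R_r$ needs unbounded summands (cf. De Silva–Lim [4]). The standard example is the centred difference quotient of $t\mapsto\otimes^d(a+tb)$, which reaches the accuracy $\varepsilon$ with two terms of size $\varepsilon^{-1/2}$.

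Hackbusch [6, §4] proves that this example is extremal for $r=2$: whatever the order $d$, no tensor in $\overline{\mathcal R_2}\setminus\mathcal R_2$ admits a smaller exponent than $1/2$. Liu [10, §7.2] quotes a further result of Hackbusch with the exponent $1/3$ for three terms, and gives a tensor of border rank 27 and rank 28 with the exponent $1/34$. For a fixed order, effective versions of the Nullstellensatz and of the Łojasiewicz inequality (cf. Kollár [8], Solernó [14]) yield a lower bound of the form $d^{-O(dr^2)}$ for the exponent. This bound tends to zero as $d$ grows. The opposite problem, to bound the necessary divergence from above, is related to the order of approximation studied by Lehmkuhl–Lickteig [9] and is not our subject.

Two questions arise. Is there, for every $r$, a positive exponent which is valid for all orders, as for $r=2$? If so, how does the best such exponent $\kappa_r$ depend on $r$? We prove

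$$2^{-73r^2}\le\kappa_r\le2^{-c_0r^2}. \tag{1.2}$$

The left inequality holds for all $r\ge2$. The right one holds for all sufficiently large $r$, with an absolute constant $c_0>0$. The constants are not optimised, and for two and three terms the exponents quoted above are much better than the left inequality.

The definitions are given in §2. In §3 we show that the property $\operatorname{rank}(\mathbf w)>r$ can be detected in a small model space. The lower bound in (1.2) is proved in §4. In §5 we prove the upper bound by constructing tensors of order three whose border rank is exactly $r$. This construction involves a generic choice of coefficients.

## 2 The Minimal Divergence Exponent

Fix a norm on $\mathbf V$. Following [6], we measure the necessary size of the summands by

$$\delta_r(\mathbf w,\varepsilon):=\inf\Big\{\Big(\sum_{i=1}^r\|\mathbf e_i\|^2\Big)^{1/2}:\ \mathbf e_i\text{ elementary},\ \Big\|\mathbf w-\sum_{i=1}^r\mathbf e_i\Big\|<\varepsilon\Big\}, \tag{2.1}$$

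where $\inf\emptyset=\infty$. The symbols $\lesssim$ and $\gtrsim$ refer to $\varepsilon\searrow0$. Their constants may depend on $\mathbf w$, $r$, and the norm. For $r\ge2$ the *minimal divergence exponent* is

$$\kappa_r:=\sup\big\{\kappa:\ \delta_r(\mathbf w,\varepsilon)\gtrsim\varepsilon^{-\kappa}\text{ for all }d,\text{ all spaces (1.1), and all }\mathbf w\in\overline{\mathcal R_r}\setminus\mathcal R_r\big\}. \tag{2.2}$$

By [6], $\kappa_2=1/2$.

A *restriction* of $\mathbf w$ is a tensor $\boldsymbol\pi\mathbf w$, where $\boldsymbol\pi=\bigotimes_j\pi_j$ with linear maps $\pi_j:V_j\to V_j'$. Since $\boldsymbol\pi$ preserves elementary tensors, we have the following estimate.

**Remark 2.1** *If $C>\|\boldsymbol\pi\|$, then $\delta_r(\boldsymbol\pi\mathbf w,C\varepsilon)\le C\,\delta_r(\mathbf w,\varepsilon)$. Hence a lower bound $\gtrsim\varepsilon^{-\kappa}$ passes from any restriction of $\mathbf w$ to $\mathbf w$.*

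In particular, the choice of bases and norms is irrelevant. By [6, §3], the same exponent $\kappa_r$ is obtained if one admits Banach tensor spaces whose norms lie, up to constants, between the injective and the projective crossnorm.

## 3 Arbitrary Order

Draisma–Kuttler [5] prove that a bound on the *border rank* can be tested on contractions to a bounded number of directions. We need a statement about the *rank*, with a linear bound which also covers the dimensions.

**Theorem 3.1** *Let $\operatorname{rank}(\mathbf w)>r\ge1$. Then $\mathbf w$ has a restriction $\mathbf w'\in\bigotimes_{j=1}^d\mathbb K^{n_j}$ with*

$$r<\operatorname{rank}(\mathbf w')\le2r,\qquad\sum_{j=1}^d(n_j-1)\le4r-2. \tag{3.1}$$

The proof needs some preparation. For a finite family $A$ of nonzero elementary tensors, let $\Sigma A$ be its sum and $U_j(A)$ the span of its $j$-th factors. The function

$$f(A):=\sum_{j=1}^d\dim U_j(A)$$

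satisfies $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$. We call $A$ *reducible* if $\operatorname{rank}(\Sigma A)<|A|$.

We combine the classical substitution method with the matroid union theorem (cf. [13, §42.1]), which reads as follows. Let $g_1,\dots,g_d$ be the rank functions of matroids on a finite set $Z$, and let $g=\sum_jg_j$. The unions $S_1\cup\dots\cup S_d$, with $S_j$ independent in the $j$-th matroid, are the independent sets of a matroid. In this matroid, $S\subset Z$ has the rank

$$\min_{A\subset S}\big(|S\setminus A|+g(A)\big). \tag{3.2}$$

We apply this to a family $Z$ of nonzero elementary tensors, given subspaces $U_j\subset V_j$, and

$$g_j(A):=\dim(U_j+U_j(A))-\dim U_j.$$

The independent sets of the union are called *removable over* $(U_j)$. By (3.2), $S$ is removable if and only if $g(A)\ge|A|$ for all $A\subset S$.

If $S=\bigcup_jS_j$ is removable, the $j$-th factors of the members of $S_j$ are independent modulo $U_j$. Some projection $P_j$ onto $U_j$ therefore annihilates them. Then $\mathbf P=\bigotimes_jP_j$ fixes $\bigotimes_jU_j$ and annihilates every member of $S$.

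The next lemma is in the spirit of the splitting theorem of Lovitz–Petrov [11], but it compares a family with each of its subfamilies.

**Lemma 3.2** *Let $I$ be reducible, while no proper subfamily is reducible. Then*

$$f(I)-f(I')<2\,|I\setminus I'|\qquad\text{for all }\emptyset\ne I'\subsetneq I.$$

**Proof.** For an indirect proof let $I'$ be a maximal nonempty proper subfamily violating the inequality, and set $J:=I\setminus I'$. Choose a family $Y$ with $\Sigma Y=\Sigma I$ and $|Y|<|I|$. We use the notation above for $Z:=J\,\dot\cup\,Y$ and $U_j:=U_j(I')$.

(a) For $\emptyset\ne A\subset J$, maximality gives $f(I)-f(I'\cup A)\le2|J\setminus A|$. Hence

$$g(A)=f(I'\cup A)-f(I')\ge2|A|.$$

In particular, $J$ is removable and $g(J)\ge2|J|$.

(b) Let $A\subset Z$ minimise $|Z\setminus A|+g(A)$. Then $g(A\cup B)-g(A)\ge|B|$ for all $B\subset Z\setminus A$. This means that $Z\setminus A$ is removable over the spaces $U_j+U_j(A)$. The corresponding projection annihilates the left-hand side of

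$$\Sigma(J\setminus A)-\Sigma(Y\setminus A)=\Sigma(Y\cap A)-\Sigma\big(I'\cup(J\cap A)\big)$$

and fixes the right-hand side. Hence both sides vanish. Since $J\setminus A$ is not reducible, we get $|Y\setminus A|\ge|J\setminus A|$, and therefore $|Y\cap A|<|I'\cup(J\cap A)|$. Thus $I'\cup(J\cap A)$ is reducible, which forces $J\subset A$.

(c) By (3.2) and parts (a) and (b), the matroid rank of $Z$ is at least $g(A)\ge g(J)\ge2|J|$. So $J$ can be extended by $|J|$ members of $Y$ to a family which is removable over $(U_j)$. Apply the corresponding projection to $\Sigma I=\Sigma Y$. This represents $\Sigma I'$ by at most $|Y|-|J|<|I'|$ elementary tensors, although $I'$ is not reducible. ∎

Now we prove Theorem 3.1.

**Proof.** Among the restrictions $\mathbf w'\in\bigotimes_j\mathbb K^{n_j}$ of rank $R>r$ choose one with minimal $\sum_jn_j$. Some $n_j$ is at least 2. Splitting this $\mathbb K^{n_j}$ into two nonzero subspaces writes $\mathbf w'$ as a sum of two restrictions of smaller format. Hence $R\le2r$.

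Fix a family $X$ with $|X|=R$ and $\Sigma X=\mathbf w'$. None of its subfamilies is reducible.

Let $n_j\ge2$. Choose a vector $u\in\mathbb K^{n_j}$ outside all proper subspaces of the form $U_j(A)$, $A\subset X$. Let $\pi$ be the quotient map by $\mathbb Ku$, acting in direction $j$. The members of $\pi X$ are nonzero, and $\pi X$ is reducible by the choice of $\mathbf w'$. Choose $I_j\subset X$ minimal such that $\pi I_j$ is reducible. Since $I_j$ is not reducible, $\pi$ cannot be injective on $U_j(I_j)$. Therefore

$$U_j(I_j)=\mathbb K^{n_j}. \tag{3.3}$$

As $\pi$ lowers $f$ by at most one, Lemma 3.2 applied to $\pi I_j$ gives

$$f(I_j)-f(I')\le2|I_j\setminus I'|\qquad\text{for all }\emptyset\ne I'\subset I_j. \tag{3.4}$$

Call a nonempty $K\subset X$ *thin* if $f(K)-d\le2(|K|-1)$. Singletons are thin. If a thin family $K$ meets $I_j$, then (3.4) implies

$$f(K\cup I_j)\le f(K)+f(I_j)-f(K\cap I_j)\le f(K)+2|I_j\setminus K|,$$

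so that $K\cup I_j$ is thin. Consequently the connected components $K_1,\dots,K_q$ of the hypergraph on $X$ with the edges $I_j$ are thin. Each $I_j$ lies in one component. By (3.3),

$$\sum_j(n_j-1)\le\sum_{l=1}^q\big(f(K_l)-d\big)\le2(R-q)\le4r-2.\qquad∎$$

## 4 Tensors of Rank Greater Than r

### 4.1 Result

**Theorem 4.1** *Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $r\ge1$. For every space (1.1), of any order $d$, and every $\mathbf w\in\mathbf V$ with $\operatorname{rank}(\mathbf w)>r$,*

$$\delta_r(\mathbf w,\varepsilon)\gtrsim\varepsilon^{-\kappa}\qquad\text{with }\kappa=2^{-73r^2}.$$

By Remark 2.1 and Theorem 3.1 we may assume that $\mathbf w$ itself satisfies (3.1). An $r$-term representation then has $O(r^2)$ essential parameters. However, the degree of the equations $\mathbf v=\mathbf w$ may still grow with $r$, which would cost a factor $\log r$ in $\log(1/\kappa)$. We shall therefore replace them by cubic equations.

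### 4.2 Normalisation

Assume that the theorem fails. Then there is a sequence of numbers $\varepsilon\searrow0$ and of $r$-term sums $\mathbf v$ with $\|\mathbf v-\mathbf w\|<\varepsilon$ whose summands have norms at most $\delta$, where

$$1\le\delta=o(\varepsilon^{-\kappa}). \tag{4.1}$$

The index of the sequence is suppressed.

Write each summand as a multiple of a product of unit vectors. For a subsequence these unit vectors converge. Also fix a representation of $-\mathbf w$ by at most $2r$ nonzero elementary tensors. Choose the bases of the spaces $\mathbb K^{n_j}$ so that all the limit vectors, and all factors in the representation of $-\mathbf w$, have a nonzero first component. After omitting finitely many members of the sequence, we have

$$\mathbf v-\mathbf w=\sum_{i=1}^mc_i\bigotimes_{j=1}^dx_i^{(j)},\qquad m\le3r,\qquad x_i^{(j)}[1]=1. \tag{4.2}$$

The vectors $x_i^{(j)}$ are bounded, and $|c_i|\lesssim\delta$. The terms with $i>r$ are fixed and add up to $-\mathbf w$.

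Set $c:=(c_i)\in\mathbb K^m$, $\mathbf 1:=(1,\dots,1)^{\mathsf T}$, and

$$D_{j,\alpha}:=\operatorname{diag}\big(x_1^{(j)}[\alpha],\dots,x_m^{(j)}[\alpha]\big).$$

Then $D_{j,1}=I$, and the components of the tensor (4.2) are

$$c^{\mathsf T}D_{d,\alpha_d}\cdots D_{1,\alpha_1}\mathbf 1. \tag{4.3}$$

### 4.3 A System of Cubic Equations

For given integers $1=m_0\le m_1\le\dots\le m_d\le m$ consider the equations

$$\begin{aligned}
&b_1,\dots,b_m\in\mathbb K^m\text{ are orthonormal},\qquad b_1=m^{-1/2}\mathbf 1,\\
&b_p^{\mathsf H}D_{j,\alpha}b_q=0\qquad(\text{all }j,\alpha,\ \ q\le m_{j-1},\ \ p>m_j),\\
&c^{\mathsf T}b_q=0\qquad(q\le m_d).
\end{aligned} \tag{4.4}$$

The unknowns are the vectors $b_p$ and the numbers $c_i$ and $x_i^{(j)}[\alpha]$ with $i\le r$ and $\alpha\ge2$. By (3.1) there are at most $9r^2+r+r(4r-2)$ scalar unknowns. After separating real and imaginary parts, we have polynomial equations of degree at most three in

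$$\nu\le26r^2-2r \tag{4.5}$$

real unknowns.

**Remark 4.2** *System (4.4) has no solution.*

**Proof.** For a solution, the spaces $F_j:=\operatorname{span}\{b_1,\dots,b_{m_j}\}$ satisfy $\mathbf 1\in F_0$, $D_{j,\alpha}F_{j-1}\subset F_j$, and $c^{\mathsf T}F_d=0$. Then all components (4.3) vanish, so that $\mathbf w\in\mathcal R_r$. ∎

**Lemma 4.3** *For the data in (4.2) there are integers $m_j$ and vectors $b_p$ which satisfy the first line of (4.4) exactly and the other equations up to $O(\varepsilon^{1/m})$.*

**Proof.** Let $\tau:=\varepsilon^{1/m}\le1$ and start with $b_1=m^{-1/2}\mathbf 1$. In step $j=1,\dots,d$ we run through the vectors $D_{j,\alpha}b_q$ with $q\le m_{j-1}$. Whenever such a vector has a distance greater than $\tau$ from the span of the present $b_p$, we append its Gram–Schmidt orthonormalisation. Let $m_j$ be the number of vectors after step $j$. At the end we complete the vectors to an orthonormal basis. The second line of (4.4) then holds up to $\tau$.

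Let $\mathcal W_j$ be the absolutely convex hull of the vectors $D_{j,\alpha_j}\cdots D_{1,\alpha_1}\mathbf 1$, and $\mathcal W_0$ that of $\mathbf 1$. Then $D_{j,\alpha}\mathcal W_{j-1}\subset\mathcal W_j$, and $\alpha=1$ gives $\mathcal W_{j-1}\subset\mathcal W_j$. Let $C$ be a bound of $1+m\|D_{j,\alpha}\|_2$ for the whole sequence.

Each orthonormalisation subtracts at most $m$ previous vectors, with coefficients bounded by $\|D_{j,\alpha}\|_2$, and divides by a number greater than $\tau$. Induction on $p$ therefore shows

$$b_p\in(C/\tau)^{p-1}\mathcal W_j\qquad\text{for }p\le m_j.$$

By (4.3), $|c^{\mathsf T}y|\lesssim\varepsilon$ for $y\in\mathcal W_d$. Hence $|c^{\mathsf T}b_q|\lesssim\varepsilon\tau^{1-m}=\tau$ for $q\le m_d$. ∎

### 4.4 Positive Polynomials

Estimates of the following type are known (cf. [14]). To obtain an explicit constant we include a proof by the usual deformation technique (cf. [1]).

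**Lemma 4.4** *Let $\Phi$ be a polynomial of degree at most 6 which is positive on $\mathbb R^\nu$. Then there is $\gamma>0$ with $\Phi(z)\ge\gamma\,(1+|z|)^{-8\cdot7^\nu}$ for all $z$.*

**Proof.** Set $L:=7^\nu$, $\Phi_\eta:=\Phi+\eta\sum_iz_i^8$, and $\psi(\eta):=\min\Phi_\eta$ for $\eta>0$. Since $\Phi$ has a positive minimum on each compact set, $\psi(\eta)/\eta\to\infty$ as $\eta\searrow0$.

A minimiser satisfies $z_i^7=-\partial_i\Phi(z)/(8\eta)$, where the right-hand side has degree at most 5. These relations reduce every polynomial to a combination of the $L$ monomials with all exponents at most 6. Let $\mu(z)\neq0$ be the vector of these monomials. We obtain an $L\times L$ matrix $G(\eta)$, whose entries are Laurent polynomials in $\eta$, such that $\Phi_\eta(z)\mu(z)=G(\eta)\mu(z)$ at every minimiser. Thus $\psi(\eta)$ is an eigenvalue of $G(\eta)$.

By the Newton–Puiseux theorem, each eigenvalue branch either vanishes or has a modulus of exact order $\eta^\theta$, where $\theta$ is rational with denominator at most $L$. Because $\psi(\eta)/\eta\to\infty$, only branches with $\theta<1$ can give $\psi(\eta)$ for small $\eta$. Hence $\psi(\eta)\ge\gamma_0\eta^{1-1/L}$ for some $\gamma_0>0$ and all small $\eta$.

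Given $z$, choose $\eta:=\gamma_1^L(1+|z|)^{-8L}$ with a sufficiently small fixed $\gamma_1\in(0,\gamma_0/2]$. Then

$$\Phi(z)\ge\psi(\eta)-\eta|z|^8\ge\eta\big(\gamma_0\eta^{-1/L}-|z|^8\big)\ge\eta.\qquad∎$$

### 4.5 End of the Proof

Pass to a subsequence for which the integers $m_j$ in Lemma 4.3 are constant. Let $\Phi$ be the sum of the squared moduli of the residuals of (4.4). It has degree at most 6 and is positive by Remark 4.2. Lemma 4.3 provides points $z$ with $|z|\lesssim\delta$ and $\Phi(z)\lesssim\varepsilon^{2/m}$. Lemma 4.4 gives

$$\delta\gtrsim\varepsilon^{-1/(4m7^\nu)}.$$

From $m\le3r$ and (4.5) we get

$$4m\,7^\nu\le12r\cdot7^{26r^2-2r}\le7^{26r^2}\le2^{73r^2}.$$

This contradicts (4.1) and proves Theorem 4.1. ∎

## 5 Tensors with Weak Divergence

### 5.1 Result

**Theorem 5.1** *There are absolute constants $c_0>0$, $r_0$, and $s_0$ with the following property. For $\mathbb K\in\{\mathbb R,\mathbb C\}$ and every $r\ge r_0$ there is a tensor $\mathbf w\in\mathbb K^r\otimes\mathbb K^r\otimes\mathbb K^{s_0}$ with*

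$$\underline{\operatorname{rank}}(\mathbf w)=r<\operatorname{rank}(\mathbf w)\qquad\text{and}\qquad\delta_r(\mathbf w,\varepsilon)\lesssim\varepsilon^{-\kappa},\quad\kappa=2^{-c_0r^2}.$$

The tensor product of $\mathbf w$ with fixed nonzero vectors has the same properties (cf. Remark 2.1). Together with Theorem 4.1 this gives the following statement.

**Conclusion 5.2** *$\kappa_r=2^{-\Theta(r^2)}$ as $r\to\infty$. The same holds, with constants independent of $d$, if (2.2) is restricted to one order $d\ge3$, or to tensors of border rank exactly $r$, or both.*

The model for the construction is the well-known example of Masser and Philippon (cf. [2]). The equations $z_{k+1}=z_k^2$ and $z_n=0$ have no solution with $z_1\ne0$, but they have extremely accurate approximate solutions. We must place a chain of this kind, of length proportional to $r^2$, into a sum of only $r$ elementary tensors.

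In §§5.2–5.3 we encode a bounded number of equations between matrices of size $O(r)$. In §§5.4–5.7 we construct such equations with the required behaviour.

### 5.2 Matrix Completion

Consider a matrix $M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}$ with $\rho\times\rho$ blocks, where $M_{12}$ and $M_{21}$ are invertible. Let $\{1,\dots,2\rho\}$ be divided into $s$ groups, each contained in one of the two halves. Denote the corresponding coordinate projections by $F_1,\dots,F_s$, and the space of block-diagonal matrices for this partition by $\mathcal X$.

The next lemma is a block version of Derksen's reduction of matrix completion to tensor rank [3]. Its proof uses Strassen's bound [15] in the form given by Ottaviani [12].

**Lemma 5.3** *For every $r\ge7\rho$ there is $\mathbf w\in\mathbb K^{r-\rho}\otimes\mathbb K^{r-\rho}\otimes\mathbb K^{s+1}$ with the following properties.*

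*(a) $\underline{\operatorname{rank}}(\mathbf w)\ge r$.*

*(b) If $\operatorname{rank}(\mathbf w)\le r$, then $\operatorname{rank}(M+X)\le\rho$ for some $X\in\mathcal X$.*

*(c) If $\operatorname{rank}(M+X+R)\le\rho$ with $X\in\mathcal X$ and $\|R\|\le1$, then $\mathbf w$ has the distance $O(\|R\|)$ from a sum of $r$ elementary tensors of norm $O(1+\|X\|)$. The constants do not depend on $X$ and $R$.*

**Proof.** On $H:=\mathbb K^{2\rho}\oplus\mathbb K^{2\rho}\oplus\mathbb K^{2\rho}\oplus\mathbb K^{r-7\rho}$ define

$$S(M):=\begin{bmatrix}0&M&0&0\\0&I&I&0\\0&0&2I&0\\0&0&0&0\end{bmatrix},\qquad E_u:=\operatorname{diag}(F_u,F_u,F_u,\delta_{u1}I).$$

With $S_0:=S(M)$ and the unit vectors $e_0,\dots,e_s$ we set

$$\mathbf w:=S_0\otimes e_0+\sum_{u=1}^sE_u\otimes e_u.$$

For $k=1,2$ let $S_k:=\sum\theta_uE_u$, summed over the groups in the $k$-th half, with nonzero weights $\theta_u$. Let $H_k$ be the range of $S_k$. Then $H=H_1\oplus H_2$, and $T:=S_1+S_2$ is invertible.

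Since $M_{12}$ and $M_{21}$ are invertible, the space $N_k:=\{z\in H_k:S_0z\in H_k\}$ consists of those $z\in H_k$ whose second component vanishes. It follows that $TN_k=N_k$ and

$$\dim N_k=\dim H_k-\rho,\qquad N_k+S_0N_k=H_k,\qquad\dim(H_k+S_0H_k)=\dim H_k+\rho. \tag{5.1}$$

(a) Consider the map

$$\mathcal K:H^3\to H^3,\qquad(z_0,z_1,z_2)\mapsto(S_kz_l-S_lz_k)_{0\le k<l\le2}.$$

Its kernel is described by

$$z_1\in N_1,\qquad z_2\in N_2,\qquad z_0=T^{-1}S_0(z_1+z_2). \tag{5.2}$$

Hence $\operatorname{rank}\mathcal K=3(r-\rho)-(r-3\rho)=2r$.

The same construction can be applied to the slices of any tensor, and it is linear in the tensor. For an elementary tensor the three matrices are $\gamma_kab^{\mathsf T}$ with scalars $\gamma_k$, and the map becomes

$$(z_0,z_1,z_2)\mapsto\big((\gamma_kb^{\mathsf T}z_l-\gamma_lb^{\mathsf T}z_k)\,a\big)_{k<l}. \tag{5.3}$$

This map has rank at most 2. The semicontinuity of the matrix rank proves (a).

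(b) Let $\mathbf w=\sum_{i=1}^ra_i\otimes b_i\otimes c_i$ with $c_i=(c_{i0},\dots,c_{is})$. The scalars in (5.3) are $\gamma_{i0}=c_{i0}$ and $\gamma_{ik}=\sum\theta_uc_{iu}$ for $k=1,2$. Choose the weights generically, so that $\gamma_{i1}=\gamma_{i2}=0$ implies $c_{iu}=0$ for all $u\ge1$. Set $I_k:=\{i:\gamma_{ik}\ne0\}$.

The map $\mathcal K$ of rank $2r$ is the sum of $r$ maps $\mathcal K_i$ of rank at most 2. Hence all $\mathcal K_i$ are nonzero, and $\ker\mathcal K=\bigcap_i\ker\mathcal K_i$. Let $i\in I_2$, and insert (5.2) with $z_2=0$ into (5.3). This shows that $b_i^{\mathsf T}$ vanishes on $N_1+T^{-1}S_0N_1=H_1$. Therefore

$$H_1+S_0H_1=S_1H_1+S_0H_1\subset\operatorname{span}\{a_i:i\notin I_2\}.$$

Now (5.1) yields $|I_2|\le\dim H_2$. In the same way, $|I_1|\le\dim H_1$.

Only the terms with $i\in J:=I_1\cup I_2$ contribute to the slices $E_u$. Since $\sum_uE_u$ is the identity and $|J|\le\dim H$, we conclude that $|J|=\dim H$ and that $(a_i)_{i\in J}$ and $(b_i)_{i\in J}$ are dual bases up to scaling. Thus the matrices $a_ib_i^{\mathsf T}$, $i\in J$, commute with each other, and hence with all $E_u$.

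Consequently the $(1,2)$-block of $S':=\sum_{i\in J}c_{i0}a_ib_i^{\mathsf T}$ belongs to $\mathcal X$. The matrix $S_0-S'$ has rank at most $r-|J|=\rho$, and its $(1,2)$-block is the required completion.

(c) We have $S(M+R)=S(-X)+L$ with $\operatorname{rank}L\le\rho$. The matrix $S(-X)$ commutes with all $E_u$ and is annihilated by $z(z-1)(z-2)$. Its spectral projections $\Pi_0,\Pi_1,\Pi_2$ are fixed quadratic polynomials in $S(-X)$. They depend affinely on $X$, because $S(-X)^2$ does. The tensor

$$L\otimes e_0+\sum_{u=1}^s\sum_{k=0}^2E_u\Pi_k\otimes(e_u+ke_0)$$

has the slices $S(M+R),E_1,\dots,E_s$. The ranks of the projections $E_u\Pi_k$ add up to $r-\rho$. Singular value decompositions of $L$ and of all $E_u\Pi_k$ give the required summands. ∎

### 5.3 Matrix Systems

A *matrix system of size $m$ and length $\ell$* has at most $\ell$ unknowns $Z_1,Z_2,\ldots\in\mathbb K^{m\times m}$ and at most $\ell$ equations of the forms

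$$Z_u=\text{constant matrix}\qquad\text{or}\qquad Z_u=Z_vZ_{v'}+Z_{v''}.$$

A solution is *regular* if $Z_1$ is invertible. Polynomial equations with constant matrix coefficients can be written in this way by naming the intermediate results. The length is then proportional to the number of operations. Smaller matrices are padded with zeros.

**Proposition 5.4** *Suppose that a matrix system of size $m$ and length $\ell$ has no regular solution. Suppose also that, for $t\searrow0$, there are bounded matrices $Z_u(t)$ with $Z_1(t)=tI$ which satisfy all equations up to $O(t^N)$, where $N>0$. Then for every $r\ge C_\ell m$ there is $\mathbf w\in\mathbb K^r\otimes\mathbb K^r\otimes\mathbb K^{C_\ell}$ with*

$$\underline{\operatorname{rank}}(\mathbf w)=r<\operatorname{rank}(\mathbf w),\qquad\delta_r(\mathbf w,\varepsilon)\lesssim\varepsilon^{-1/N}.$$

*The integer $C_\ell$ depends only on $\ell$.*

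**Proof.** (a) First we bring every equation into the form

$$YDZ+YP+QZ+C=0 \tag{5.4}$$

with two square unknowns $Y,Z$, possibly equal, and constant matrices $C,D,P,Q$. Let $\iota_1,\iota_2,\iota_3:\mathbb K^m\to\mathbb K^{3m}$ be the three block embeddings. For an equation $Z_u=Z_vZ_{v'}+Z_{v''}$ introduce a new unknown $Y$ of size $3m$ and require

$$Y\iota_1=\iota_1Z_v,\qquad Y\iota_2=\iota_1Z_{v''},\qquad Y\iota_3=\iota_1Z_u,\qquad Y\iota_1Z_{v'}+Y(\iota_2-\iota_3)=0.$$

Next, shift every unknown except $Z_1$ by a large fixed multiple of the identity. This preserves the form (5.4). The new system has no solution consisting of invertible matrices. Its approximate solutions are bounded and have inverses of norm $O(1/t)$.

(b) We combine the equations into a single equation

$$X_2DX_1+X_2P+QX_1+C=0 \tag{5.5}$$

for block-diagonal matrices $X_1,X_2$ with independent square blocks. The $(k,l)$-block of (5.5) can be any equation (5.4) between the $k$-th block of $X_2$ and the $l$-th block of $X_1$.

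For each unknown, give both $X_1$ and $X_2$ a main block. For each equation (5.4), add a block representing $Y$ to $X_2$ and a block representing $Z$ to $X_1$, and impose the equation between these two. Further, equate the two main blocks of each unknown, and equate each added block with the corresponding main block of the other matrix. All these conditions use different pairs $(k,l)$. The remaining blocks of (5.5) read $0=0$.

(c) Let $Y_1,Y_2$ be unrestricted matrices of the same sizes as $X_1,X_2$, and consider

$$M+X=\left[\begin{array}{cc|cc}X_1&0&I&0\\C&X_2&-Q&I\\\hline I&0&Y_1&0\\-P&I&D&Y_2\end{array}\right],\qquad X=\operatorname{diag}(X_1,X_2,Y_1,Y_2).$$

This is a completion problem as in §5.2, with $\rho=O(\ell m)$ and $s=O(\ell)$. The rank is at most $\rho$ if and only if the Schur complement of the lower left block vanishes, i.e.,

$$\begin{bmatrix}I&0\\-Q&I\end{bmatrix}=\begin{bmatrix}X_1Y_1&0\\(C+X_2P)Y_1+X_2D&X_2Y_2\end{bmatrix}.$$

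This is equivalent to $Y_k=X_k^{-1}$ $(k=1,2)$ together with (5.5). Hence no completion of rank at most $\rho$ exists, and the tensor from Lemma 5.3 has rank greater than $r$.

The approximate solutions satisfy (5.5) exactly after a change of $C$ by $O(t^N)$. So Lemma 5.3(c) applies with $\|X\|=O(1/t)$ and $\|R\|=O(t^N)$. This proves the bound for $\delta_r$. Together with Lemma 5.3(a) it also gives $\underline{\operatorname{rank}}(\mathbf w)=r$. ∎

### 5.4 Triangular Truncation

In §§5.4–5.7 the field is $\mathbb C$. Call a linear map $\mathcal T$ on $p\times p$ matrices *short* if the relation $Y=\mathcal T(X)$ can be expressed by a matrix system of size $O(p)$ and length $O(1)$. This means that the auxiliary unknowns can be found if and only if $Y=\mathcal T(X)$, and that they can then be chosen as polynomial functions of $X$. The constants are to be absolute. Multiplications by constant matrices are short, and so are sums and compositions of a bounded number of short maps.

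**Lemma 5.5** *For $|h|\le p$, the map which keeps the entries $X[i,j]$ with $i-j<h$ and replaces the others by zero is short.*

**Proof.** By placing $X$ at a suitable position in a larger zero matrix, we may assume that $h=0$ and that the size is $4^L\le8p$. We use the index set

$$\mathcal I:=\dot\bigcup_{0\le k\le L}\{0,1\}^k\times\{0,1,2,3\}^{L-k},\qquad|\mathcal I|<2\cdot4^L.$$

Level $k=0$ is identified with the original indices, written in base 4 with the leading digit first. We regard $X$ as a matrix on $\mathcal I$ supported on this level.

For a digit $e=2e'+e''$ with $e',e''\in\{0,1\}$ define matrices $P_e,Q_e,D_e$ as follows. They map the basis vector with index $(\alpha,ei)$, whose second word starts with $e$, to the basis vectors with the indices $(\alpha e',i)$, $(\alpha e'',i)$, and $(\alpha,ei)$, respectively. They annihilate all other basis vectors. Set

$$\Theta(Z):=\sum_eP_eZQ_e^{\mathsf T},\qquad\Theta^*(Z):=\sum_eP_e^{\mathsf T}ZQ_e,\qquad\Lambda(Z):=\sum_{e<f}D_eZD_f.$$

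The map $\Theta$ moves an entry to the next level if the leading base-4 digits of its two indices agree, and deletes it otherwise. One bit of the common digit is stored in the row index and the other in the column index. Therefore $\Theta^*$ moves the surviving entries back.

Both maps are nilpotent. Hence the equations

$$Z=X+\Theta(Z),\qquad Z'=\Lambda(Z)+\Theta^*(Z')$$

have a unique solution, which is linear in $X$. The block of $Z'$ on level 0 equals $\sum_k(\Theta^*)^k\Lambda\Theta^k(X)$. The $k$-th summand keeps $X[i,j]$ exactly if $i$ and $j$ agree in the first $k$ digits and the next digit of $i$ is the smaller one. So the sum keeps exactly the entries with $i<j$. ∎

### 5.5 The Equations

Let $n\ge36$, $p:=48n+1$, and $\omega:=\exp(2\pi\mathrm i/p)$. We use the Weyl matrices and their symmetries, familiar from the quantisation of linear maps of the torus (cf. Hannay–Berry [7]). For $\beta=(a,b)\in\mathbb Z^2$ define

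$$W_\beta e_j:=\omega^{2bj+ab}e_{j+a}\qquad(j\in\mathbb Z/p\mathbb Z).$$

These matrices depend only on $\beta$ modulo $p$, and

$$W_{(a,b)}W_{(a',b')}=\omega^{a'b-ab'}W_{(a+a',b+b')}. \tag{5.6}$$

Since $p$ is odd, the $W_\beta$ with $|\beta|_\infty\le24n$ form a basis of $\mathbb C^{p\times p}$. Coefficients $x_\beta$ and supports of a matrix $x$ refer to this basis.

For $A\in SL_2(\mathbb Z)$, (5.6) shows that $W_\beta\mapsto W_{A\beta}$ is an automorphism of the matrix algebra. Hence it is the conjugation by a constant matrix.

Let $\Pi_\Omega$ keep the coefficients with $\beta\in\Omega$ and delete the others.

**Remark 5.6** *$\Pi_\Omega$ is short for every axis-parallel box $\Omega$ of basis indices.*

**Proof.** The nonzero entries of $W_{(a,b)}$ satisfy $i-j\equiv a$ modulo $p$. Restricting $a$ to an interval thus means keeping at most three bands of diagonals, which is short by Lemma 5.5. The automorphism for $A(a,b)=(b,-a)$ reduces the restriction of $b$ to that of $a$. ∎

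Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^{-1}+\varphi^{-2}=1$. The function $\lambda(a,b):=a+b\varphi$ is injective on $\mathbb Z^2$. For $x\ne0$ set

$$\deg x:=\max\{\lambda(\beta):x_\beta\ne0\}.$$

Let $\sigma$ be the automorphism belonging to $A(a,b)=(2a-b,\,b-a)$. This matrix satisfies $\lambda(A\beta)=\varphi^{-2}\lambda(\beta)$. As long as no index leaves the range $|\beta|_\infty\le24n$, we have

$$\deg(xy)=\deg x+\deg y,\qquad\deg\sigma(x)=\varphi^{-2}\deg x. \tag{5.7}$$

Put $\Delta:=36/n\le1$ and $\Omega_k:=\{0,\dots,k\}^2$. Fix two matrices $g,g'$ in

$$\mathcal G:=\operatorname{span}\{W_\beta:|\beta|_\infty\le16n,\ \lambda(\beta)\le\Delta\}.$$

Our equations for a scalar $t$ and two matrices $x,y$ are

$$\begin{aligned}
x&=\Pi_{\Omega_{2n}}x,&\qquad x&=tW_{(n,0)}+\Pi_{\Omega_{8n}\setminus\{(n,0)\}}\big(g\,\sigma(xy)\big),\\
y&=\Pi_{\Omega_{2n}}y,&\qquad y&=tW_{(0,n)}+\Pi_{\Omega_{8n}\setminus\{(0,n)\}}\big(g'x\,\sigma(y)\big).
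\end{aligned} \tag{5.8}$$

The matrices $\sigma(xy)$ and $x\sigma(y)$ are supported in $|\beta|_\infty\le8n$. Therefore no reduction modulo $p$ occurs in these products.

The scalar is represented by the unknown $Z_1=tI$. This form is enforced by requiring that $Z_1$ commutes with the nilpotent shift matrix and with its transpose. By Remark 5.6, (5.8) becomes a matrix system of size $O(n)$ and of absolutely bounded length. Its regular solutions are those with $t\ne0$.

### 5.6 Absence of Regular Solutions

Let $\nu(s)$ be the number of $\beta\in\mathbb N_0^2$ with $\lambda(\beta)\le s$.

**Remark 5.7** *$\nu(s+\Delta)\ge\nu(s)+3$ for $s\ge n$.*

**Proof.** Choose consecutive Fibonacci numbers $q<q'$ with $n/4\le q\le n/2$. They are coprime, and $|\varphi-q'/q|<q^{-2}$. Every multiple of $1/q$ has the form $a+bq'/q$ with integers $a$ and $0\le b<q$, and its distance from $\lambda(a,b)$ is less than $1/q$. Hence every open interval of length $3/q\le\Delta/3$ contains such a value $\lambda(a,b)$. If this value exceeds $n$, then $a>n-\varphi n/2>0$. ∎

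**Lemma 5.8** *For generic $(g,g')\in\mathcal G^2$, system (5.8) has no solution with $t\ne0$.*

**Proof.** For such a solution, the degrees $\xi:=\deg x$ and $\eta:=\deg y$ satisfy

$$n\le\xi\le2\varphi^2n,\qquad\varphi n\le\eta\le2\varphi^2n.$$

Only finitely many pairs $(\xi,\eta)$ are possible. Fix one of them. Let $\mathcal Z$ be the constructible set of all $(x,y,g,g')$ such that $x,y$ have these degrees and solve (5.8) with $t=x_{(n,0)}\ne0$. It suffices to show that $\dim\mathcal Z<2\dim\mathcal G$. We may assume $\mathcal Z\ne\emptyset$.

(a) By (5.7), the matrices $\sigma(xy)$ and $x\sigma(y)$ have the degrees

$$\xi':=\varphi^{-2}(\xi+\eta)\ge n,\qquad\eta':=\xi+\varphi^{-2}\eta\ge\varphi n.$$

Both $\xi'+\Delta$ and $\eta'+\Delta$ are at most $8n$. The equations (5.8) imply $\xi\le\xi'+\Delta$ and $\eta\le\eta'+\Delta$. Moreover, $\xi\le\xi'$ if $\eta\ge\varphi\xi$, and $\eta\le\eta'$ otherwise. In both cases Remark 5.7 gives

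$$\nu(\xi'+\Delta)+\nu(\eta'+\Delta)\ge\nu(\xi)+\nu(\eta)+3. \tag{5.9}$$

(b) Fix $x$ and $y$, and let $\beta^*$ be the index with $\lambda(\beta^*)=\xi'$. Every $\beta\in\mathbb N_0^2$ with $\lambda(\beta)\le\xi'+\Delta$ lies in $\Omega_{8n}$. For such a $\beta$ we have $W_{\beta-\beta^*}\in\mathcal G$, and $W_{\beta-\beta^*}\sigma(xy)$ has the degree $\lambda(\beta)$. By triangularity, the coefficients of $g\,\sigma(xy)$ at these $\nu(\xi'+\Delta)$ indices are linearly independent functionals of $g$. System (5.8) prescribes all of them except the one at $(n,0)$.

The same argument applies to $g'$. Hence every nonempty fibre of $\mathcal Z$ over a pair $(x,y)$ has a codimension of at least

$$\nu(\xi'+\Delta)+\nu(\eta'+\Delta)-2$$

in $\mathcal G^2$. The pairs $(x,y)$ lie in a vector space of dimension at most $\nu(\xi)+\nu(\eta)$. Now (5.9) yields $\dim\mathcal Z\le2\dim\mathcal G-1$. ∎

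### 5.7 Approximate Solutions

**Lemma 5.9** *Fix any $g,g'\in\mathcal G$. For $t\searrow0$ there are bounded matrices $x(t),y(t)$ which satisfy (5.8) up to $O(t^N)$ with $N=(3/2)^{n^2/180}$.*

**Proof.** Assign the *level* $\lambda(\beta)$ to the coefficient $x_\beta$ and the level $\lambda(\beta)/\varphi$ to $y_\beta$. The two coefficients $x_{(n,0)}=y_{(0,n)}=t$ both have the level $n$. Define the weight

$$h(s):=(3/2)^{(s-n)/\Delta}>0.$$

Consider the equation in (5.8) for any other coefficient with $\beta\in\Omega_{8n}$, and let $s$ be its level. The right-hand side is a fixed linear combination of products $x_{\beta'}y_{\beta''}$. By (5.6) and the definition of $\mathcal G$, the levels $s',s''$ of the two factors satisfy

$$s\le\Delta+\varphi^{-2}s'+\varphi^{-1}s''\qquad\text{or}\qquad s\le\Delta+\varphi^{-1}s'+\varphi^{-2}s''$$

in the equations for $x$ and $y$, respectively. Since $h$ is increasing and convex, both cases give

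$$h(s)\le\frac{3}{2\varphi}\big(h(s')+h(s'')\big)<h(s')+h(s''). \tag{5.10}$$

Set the coefficients with $\beta\notin\Omega_{2n}$ equal to zero. Write each remaining coefficient of level $s$ as $t^{h(s)}$ times a scaled coefficient. The scaled values of $x_{(n,0)}$ and $y_{(0,n)}$ are 1.

The equations for the other coefficients with $\beta\in\Omega_{2n}$ form a fixed-point problem for the scaled values. By (5.10), every term on the right-hand side carries a positive power of $t$. For small $t$ the right-hand side therefore maps the closed unit polydisc into itself. Brouwer's theorem provides a solution.

Only the equations with $\beta\in\Omega_{8n}\setminus\Omega_{2n}$ remain. Their levels exceed $2n/\varphi>6n/5$. By (5.10), their residuals are $O(t^N)$ with $N=h(6n/5)=(3/2)^{n^2/180}$. ∎

Now we can prove Theorem 5.1 for $\mathbb K=\mathbb C$. Choose $g,g'$ as in Lemma 5.8. The auxiliary unknowns of the matrix system are polynomial functions of $t,x,y$, so Lemma 5.9 provides the approximate solutions required by Proposition 5.4. That proposition applies to all $r\ge Cn$, where $C$ is an absolute integer. Given $r\ge36C$, take $n:=\lfloor r/C\rfloor$. Then $N\ge2^{c_0r^2}$ with an absolute $c_0>0$, which is the assertion.

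### 5.8 The Real Case

Replace every complex matrix $Z$ of the system, known or unknown, by

$$\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\\operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix}.$$

A real unknown has this form if and only if it commutes with $\begin{bmatrix}0&-I\\I&0\end{bmatrix}$, and we add these commutation equations. The size is doubled, and the length remains bounded.

Regular real solutions of the new system correspond to regular complex solutions of the old one, so there are none. The approximate solutions carry over, still with $Z_1(t)=tI$. Proposition 5.4 with $\mathbb K=\mathbb R$ completes the proof of Theorem 5.1. ∎
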